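# A short proof of the oracle property for grouped penalties in mixtures of regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite mixture of regression (FMR) models allow different subpopulations to respond to different covariates. Hui, Warton and Foster [*Ann. Appl. Stat.* **9** (2015) 866–882] introduced two grouped penalties for these models, MIXGL2 and MIXGL1, and gave an oracle property for each when the number of covariates diverges. In this article, we prove both results with one short argument that never differentiates the penalty. We maximize the penalized likelihood over a small ball and compare the maximizer with two other points. The first comparison gives sparsity. The second gives the existence of a local maximizer, its rate of convergence and its normal limit. The tuning conditions and growth rates are the original ones. For MIXGL1 with weight exponent other than one, we make explicit a condition on the size of the true coefficients, and show by example that the result is false if this condition is simply omitted.

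## 1. Introduction

Mixtures of regressions are used in ecology to group species by their response to the environment [Dunstan, Foster and Darnell (2011)]. Every covariate in such a model carries one coefficient per component, so variable selection has a natural group structure.

Hui, Warton and Foster (2015), henceforth HWF, proposed two penalties that use this structure. MIXGL2 is an adaptive group LASSO and removes whole covariates. MIXGL1 is the square root of a weighted $\ell_1$-norm and can also remove single coefficients. Their two theorems state that each penalized likelihood has a local maximizer that is consistent, sparse and asymptotically as efficient as if the zeros were known.

The usual route to such results [Fan and Li (2001), Fan and Peng (2004)] has three stages, each with its own expansion. The objective is bounded on a sphere to obtain a consistent maximizer, the signs of its partial derivatives are examined to obtain sparsity, and the penalized score equation is inverted to obtain normality. For MIXGL1 the penalty is awkward at every stage, being nonconvex, nonseparable and singular in different ways at the two kinds of zero coefficient.

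In this article, we use only two facts about the penalty near the truth. It rises steeply as one leaves the true submodel, and it is nearly constant within that submodel. Given these facts and a single expansion of the score, the oracle property follows from two one-line inequalities. There is no sphere argument, no derivative of the penalty and no penalized score equation. The two penalties are handled together, as are the two kinds of zero coefficient.

We close with the related literature and the sources of our ideas. Oracle properties in FMR models were studied by Städler, Bühlmann and van de Geer (2010) and Khalili and Lin (2013), and selection with too many components by Khalili, Liu, Nguyen and Ho (2026). The closest precursor of the MIXGL1 theorem is Zhou and Zhu (2010), who treat the same form of penalty in generalized linear models along the lines of Fan and Peng (2004). Our score expansion is the standard one from the latter paper. Proving sparsity by comparing an estimate with a copy whose inactive coordinates are set to zero is also known [Huang, Horowitz and Ma (2008), Kinoshita and Yoshida (2019, Theorem 2)]. So is comparison with the maximizer of a quadratic approximation [Hjort and Pollard (1993), van der Vaart (1998, Theorem 5.23)]. What we add is the pair of penalty bounds in Lemma 2, and the observation that the tuning conditions of HWF are just what is needed for these two comparisons to deliver both theorems in full.

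## 2. Finite mixture of regression models

For each $n$, let $(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $x_i\in\mathbb R^{p}$ and $p=p_n\ge1$. The conditional density of $y_i$ is

$$
h_i(\Psi)=\sum_{k=1}^K\pi_k f(y_i;\mu_{ik},\phi_k),\qquad g(\mu_{ik})=\beta_{0k}+\sum_{l=1}^p x_{il}\beta_{kl},
$$

where $f$ is an exponential family density, $g$ is a link function and $K$ is fixed and known. Put $\beta_l=(\beta_{1l},\dots,\beta_{Kl})$. The vector $\Psi\in\mathbb R^d$ lists the free parameters: the coefficients $\beta_{kl}$, the intercepts, any unknown dispersions, and $\pi_1,\dots,\pi_{K-1}$. Thus $d\asymp p$. The true value, under a fixed labeling of the components, is $\Psi^0$. Dependence on $n$ is mostly suppressed, $\|\cdot\|$ is the Euclidean norm, and

$$
L(\Psi)=\frac1n\sum_{i=1}^n\log h_i(\Psi),\qquad s_i=\nabla\log h_i(\Psi^0),\qquad r=\sqrt{p/n}.
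$$

HWF place their conditions on the likelihood, and their proofs, in a supplement that we have not been able to consult. We therefore state ours in full. They are the parts we need of the standard conditions (E)–(G) of Fan and Peng (2004), with constants $0<c<C<\infty$ not depending on $n$.

- **(R1)** $Es_1=0$ and $\mathcal I:=Es_1s_1'=-E\nabla^2\log h_1(\Psi^0)$.
- **(R2)** The eigenvalues of $\mathcal I$ lie in $[c,C]$. Every entry of $s_1$ has fourth moment at most $C$, and every entry of $\nabla^2\log h_1(\Psi^0)$ has second moment at most $C$.
- **(R3)** The parameter space contains a closed ball about $\Psi^0$ of radius $\delta_n$, where $\delta_n/r\to\infty$. On this ball $\log h_1$ is almost surely three times differentiable, and each third partial derivative is bounded in absolute value by a function of $(x_1,y_1)$ with second moment at most $C$.

As is usual for mixtures, the unpenalized estimate $\tilde\Psi$ means a local maximizer of $L$ with $\|\tilde\Psi-\Psi^0\|=O_p(r)$. Its existence is a by-product of our proof.

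## 3. Penalties for variable selection

Both estimators maximize $L(\Psi)-J(\Psi)$, which is the penalized log-likelihood of HWF divided by $n$. Let $\lambda=\lambda_n>0$ and fix $\gamma>0$. The weights below are taken to be finite.

**Definition 1.** The MIXGL2 penalty is

$$
J(\Psi)=\lambda\sum_{l=1}^p w_l\|\beta_l\|,\qquad w_l=\|\tilde\beta_l\|^{-\gamma}.
$$

**Definition 2.** The MIXGL1 penalty is

$$
J(\Psi)=\lambda\sum_{l=1}^p\Big(\sum_{k=1}^K w_{kl}|\beta_{kl}|\Big)^{1/2},\qquad w_{kl}=|\tilde\beta_{kl}|^{-\gamma}.
$$

### 3.1. Asymptotic properties

**Definition 3.** Split the indices $(k,l)$ of the regression coefficients into

$$
\mathcal A=\{\beta^0_{kl}\ne0\},\qquad \mathcal B=\{\beta^0_{kl}=0,\ \beta^0_l\neq0\},\qquad \mathcal C=\{\beta^0_l=0\}.
$$

Let $N=\mathcal C$ for MIXGL2 and $N=\mathcal B\cup\mathcal C$ for MIXGL1. Let $S$ consist of all remaining coordinates of $\Psi$, including the unpenalized ones.

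The block $\mathcal I_S$ of $\mathcal I$ is then the Fisher information of the submodel $\Psi_N=0$. Set

$$
\begin{aligned}
&\text{MIXGL2:}& a&=\max\{w_l:\beta_l^0\ne0\},& b&=\min\{w_l^2:\beta_l^0=0\},\\
&\text{MIXGL1:}& a&=\max\{w_{kl}:(k,l)\in\mathcal A\},& b&=\min\{w_{kl}:(k,l)\in N\},
\end{aligned}
$$

where an empty maximum is $0$ and an empty minimum is $\infty$. The conditions of HWF are as follows.

- **(A)** $\lambda a=o_p(n^{-1/2})$.
- **(A′)** $\lambda a=o_p(n^{-1/2}p^{-1})$.
- **(B)** $p^2/(\lambda^2b)=o_p(n)$.
- **(C)** $p^4/n\to0$.
- **(C′)** $p^5/n\to0$.

Throughout, $\Gamma_n$ denotes a $q\times|S|$ matrix with $q$ fixed and $\Gamma_n\Gamma_n'\to G$. It is nonrandom, or else independent of the sample with the convergence holding in probability.

**Theorem 1 (Oracle property for MIXGL2).** *Under (R1)–(R3) and (A)–(C), there is an estimator $\hat\Psi$ which, with probability tending to one, is a local maximizer of the MIXGL2 objective, and which has the following properties.*

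1. *Estimation consistency: $\|\hat\Psi-\Psi^0\|=O_p(\sqrt{p/n})$.*
2. *Covariate selection consistency: $P(\hat\beta_{\mathcal C}=0)\to1$.*
3. *Asymptotic normality: if (A′) and (C′) hold as well, then*

$$
\sqrt n\,\Gamma_n\mathcal I_S^{1/2}(\hat\Psi_S-\Psi^0_S)\xrightarrow{d}N(0,G).\tag{1}
$$

No restriction on the size of the true coefficients is needed here. For MIXGL1 the situation is different, because the square root makes the strength of the penalty depend on that size. We use the following condition, which is void when $\gamma=1$.

- **(D)** If $\gamma\ne1$, then $\max_{\mathcal A}|\beta^0_{kl}|$ is bounded. If $\gamma<1$, then in addition $\min_{\mathcal A}|\beta^0_{kl}|$ is bounded away from zero.

Zhou and Zhu (2010) assume both bounds for all choices of weights. Condition (D) is weaker, and it holds whenever the nonzero coefficients come from a fixed finite set, as in the simulations of HWF. No such condition appears in the main text of HWF, but Section 4 shows that neither sentence of (D) can be deleted.

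**Theorem 2 (Oracle property for MIXGL1).** *Under (R1)–(R3) and (A)–(D), there is an estimator $\hat\Psi$ which, with probability tending to one, is a local maximizer of the MIXGL1 objective, and which has the following properties.*

1. *Estimation consistency: $\|\hat\Psi-\Psi^0\|=O_p(\sqrt{p/n})$.*
2. *Coefficient selection consistency: $P(\hat\beta_{\mathcal B\cup\mathcal C}=0)\to1$.*
3. *Asymptotic normality: if (A′) and (C′) hold as well, then (1) holds.*

The two theorems have a common proof, given in the Appendix.

## 4. An example

This section concerns only the need for (D) and is not used in the proof. Take $K=2$ normal components with known unit variances, and $p=\lceil\log n\rceil$ independent covariates uniform on $[-\sqrt3,\sqrt3]$. Let the true intercepts be $\pm1$, let $\pi_1=1/2$, let $\beta^0_{11}=\beta^0_{21}=m$, and let all other coefficients be zero.

Conditions (R1)–(R3) hold for any sequence $m=m_n$. Indeed, replacing $y_i$ by $y_i-mx_{i1}$ reduces the check to $m=0$. Given the covariates, the model is then a fixed regular mixture with three parameters. The covariates and the constant are orthonormal, so the eigenvalues of $\mathcal I$ lie between the extreme eigenvalues of that mixture's information matrix. On the ball of radius $(p+1)^{-1/2}/8$ the component means and $\pi_1$ move by at most $1/4$, so all derivatives up to order three are bounded by a fixed polynomial in $|y_i|$.

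Consider the following two settings for MIXGL1. In both, $m/r\to\infty$, so $a/m^{-\gamma}\to1$ in probability, while $1/b=O_p(r^\gamma)$.

| $\gamma$ | $m$ | $\lambda$ | $\lambda m^{-\gamma}$ | $p^2r^\gamma/(n\lambda^2)$ | $\lambda m^{-(1+\gamma)/2}$ |
|---|---|---|---|---|---|
| $1/2$ | $n^{-1/5}$ | $n^{-0.61}$ | $n^{-0.51}$ | $p^{9/4}n^{-0.03}$ | $n^{-0.46}$ |
| $2$ | $n^{1/5}$ | $n^{-0.11}$ | $n^{-0.51}$ | $p^{3}n^{-1.78}$ | $n^{-0.41}$ |

All of (A), (A′), (B), (C) and (C′) hold in both rows. Suppose there were a local maximizer with $\|\hat\Psi-\Psi^0\|=O_p(r)$. Lemma 1 below, with $\rho=r\log n$, gives $\|\nabla L(\hat\Psi)\|=O_p(r)$. Stationarity in $\beta_{11}$ gives

$$
\frac{\partial L}{\partial\beta_{11}}(\hat\Psi)=\frac{\lambda w_{11}}{2(w_{11}\hat\beta_{11}+w_{21}\hat\beta_{21})^{1/2}}=2^{-3/2}\lambda m^{-(1+\gamma)/2}\{1+o_p(1)\}.
$$

By the last column of the table this is of larger order than $r$, a contradiction. Thus even estimation consistency at the stated rate fails. The first row violates only the second sentence of (D), and the second row only the first.

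## 5. Discussion

The proof gives a direct reading of the tuning conditions. Within the true submodel, and at distances of order $r$ from the truth, the penalty $nJ$ varies by $O_p(\sqrt n\,p\lambda a)$. Condition (A) makes this $o_p(p)$, which is too little to affect the rate of convergence. Condition (A′) makes it $o_p(1)$, which is too little to affect the limit law. Condition (B) makes the slope of the penalty off the submodel exceed that of the likelihood.

Some assumptions can be relaxed at no cost. In (B), $p^2$ may be replaced by $p$. Theorem 1 uses no property of the weights beyond (A), (A′) and (B), and a remark after Lemma 2 gives a version of Theorem 2 for general weights. As in HWF, the conclusions concern a local maximizer with $K$ known. They do not say which maximizer a given algorithm will find.

## Appendix: Proofs

### A.1. The score

Write $Z=\nabla L(\Psi^0)=n^{-1}\sum_is_i$ and define $R$ by

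$$
\nabla L(\Psi)=Z-\mathcal I(\Psi-\Psi^0)+R(\Psi).\tag{2}
$$

For a nonrandom radius $\rho$ with $r\le\rho\le\delta_n$, let $\Theta=\{\Psi:\|\Psi-\Psi^0\|\le\rho\}$ and $\varepsilon=\sup_\Theta\|R\|$.

**Lemma 1.** *Under (R1)–(R3), $\|Z\|=O_p(r)$ and $\varepsilon=O_p(p^{3/2}\rho^2)$.*

*Proof.* By (R1) and (R2), $E\|Z\|^2\le Cd/n$ and $E\|\nabla^2L(\Psi^0)+\mathcal I\|_F^2\le Cd^2/n$, where $\|\cdot\|_F$ is the Frobenius norm. Let $T$ be the Euclidean norm of the array of sample means of the $d^3$ bounding functions in (R3), so that $ET^2\le Cd^3$. Taylor's theorem in each coordinate and the Cauchy–Schwarz inequality give

$$
\varepsilon\le\|\nabla^2L(\Psi^0)+\mathcal I\|_F\,\rho+\tfrac12T\rho^2=O_p(pn^{-1/2}\rho+p^{3/2}\rho^2).
$$

Finally, $pn^{-1/2}=p^{1/2}r\le p^{3/2}\rho$. ∎

### A.2. The penalty

Let $\Psi^\circ$ denote $\Psi$ with its coordinates in $N$ set to zero. Since $\Psi^0_N=0$, this operation maps $\Theta$ onto $\Theta^\circ=\{\Psi\in\Theta:\Psi_N=0\}$. Put $\omega=\max_{\Theta^\circ}J-\min_{\Theta^\circ}J$.

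**Lemma 2.** *Suppose $\rho\to0$, and for MIXGL1 assume (A), (B) and (D). Then, for either penalty, $\omega=O_p(\lambda a\sqrt p\,\rho)$, and with probability tending to one*

$$
J(\Psi)-J(\Psi^\circ)\ge\tfrac13\lambda\sqrt b\,\|\Psi-\Psi^\circ\|\quad\text{for all }\Psi\in\Theta.\tag{3}
$$

(If $N$ is empty, (3) is vacuous and is not needed.)

*Proof.* For MIXGL2, the left side of (3) is $\lambda\sum_{l:\beta_l^0=0}w_l\|\beta_l\|\ge\lambda\sqrt b\,\|\Psi-\Psi^\circ\|$. On $\Theta^\circ$ we have $|J(\Psi)-J(\Psi^0)|\le\lambda a\sum_l\|\beta_l-\beta_l^0\|\le\lambda a\sqrt p\,\rho$.

For MIXGL1, put

$$
U_l=\sum_{k:(k,l)\in\mathcal A}w_{kl}|\beta_{kl}|,\qquad z_l=\sum_{k:(k,l)\in N}|\beta_{kl}|,
$$

and let $\tilde U_l$ be the value of $U_l$ at $\tilde\beta$. We have $\sup_\Theta\|\beta-\tilde\beta\|=O_p(\rho)$, and (D) with the consistency of $\tilde\beta$ gives

$$
\max_{\mathcal A}|\tilde\beta_{kl}|^{\gamma-1}=O_p(1),\qquad \max_{\mathcal A}w_{kl}|\tilde\beta_{kl}|=O_p(1+a).\tag{4}
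$$

(When $\gamma=1$, every term in these maxima equals one.)

To bound $\omega$, use $|\sqrt u-\sqrt{\tilde u}|\le|u-\tilde u|/\sqrt{\tilde u}$ and $\tilde U_l\ge|\tilde\beta_{kl}|^{1-\gamma}$ for $(k,l)\in\mathcal A$. Uniformly on $\Theta^\circ$, where $J=\lambda\sum_l\sqrt{U_l}$, this gives

$$
\Big|J(\Psi)-\lambda\sum_l\sqrt{\tilde U_l}\Big|\le\lambda\sum_{\mathcal A}w_{kl}|\tilde\beta_{kl}|^{(\gamma-1)/2}|\beta_{kl}-\tilde\beta_{kl}|=O_p(\lambda a\sqrt p\,\rho).
$$

The quantity subtracted from $J(\Psi)$ does not depend on $\Psi$, so $\omega$ is of the same order.

For (3), note that $1/b\le\|\tilde\beta-\beta^0\|^\gamma=o_p(1)$, and that $a^2/b=o_p(1)$ by (A) and (B). By (4), $\sup_\Theta\max_lU_l=O_p(1+a)=o_p(b)$. Hence, with probability tending to one, $U_l\le b$ and $z_l\le\sqrt K\rho\le1$ for all $l$ and all $\Psi\in\Theta$. Covariate $l$ then contributes to $\{J(\Psi)-J(\Psi^\circ)\}/\lambda$ at least

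$$
\sqrt{U_l+bz_l}-\sqrt{U_l}\ \ge\ \frac{bz_l}{\sqrt{2b}+\sqrt b}\ \ge\ \tfrac13\sqrt b\,z_l .
$$

Summing over $l$ and using $\sum_lz_l\ge\|\Psi-\Psi^\circ\|$ proves (3). ∎

*Remark.* Suppose the nonzero true coefficients are bounded away from both zero and infinity. Then Lemma 2, and hence Theorem 2, holds for arbitrary positive weights with $1/a=O_p(1)$. To see this, replace $\tilde\beta$ by $\beta^0$ in the bound for $\omega$. The factor multiplying $|\beta_{kl}-\beta^0_{kl}|$ becomes $(w_{kl}/|\beta^0_{kl}|)^{1/2}=O_p(a)$. Also $U_l=O_p(a)=O_p(a^2)=o_p(b)$ uniformly, as (3) requires.

### A.3. Proof of Theorems 1 and 2

Let $t=n^{-1/2}$ if (A′) and (C′) hold, and $t=r$ otherwise. In either case, the hypotheses on $p$, $a$ and $b$ say that

$$
X_n:=\frac{p^{3/2}r^2}{t}+\frac{\lambda a\sqrt p\,r}{t^2}+\frac{r}{\lambda\sqrt b}=o_p(1).
$$

Indeed, the first two terms are $p^2/\sqrt n$ and $\sqrt n\,\lambda a$ when $t=r$, and $p^{5/2}/\sqrt n$ and $\sqrt n\,p\lambda a$ when $t=n^{-1/2}$.

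Choose positive constants $\eta_n\to0$ with $P(X_n>\eta_n)\to0$, and take $\rho=\min(\eta_n^{-1/4}r,\delta_n)$. Then $\rho/r\to\infty$ and $(\rho/r)^2X_n=o_p(1)$. In particular $\rho\to0$, and Lemmas 1 and 2 give

$$
\varepsilon=o_p(t),\qquad\omega=o_p(t^2),\qquad\rho=o_p(\lambda\sqrt b).\tag{5}
$$

Let $\hat\Psi$ be a measurable maximizer of the continuous function $L-J$ over the compact ball $\Theta$. The two comparisons below hold with probability tending to one.

**First comparison.** By (2), $\sup_\Theta\|\nabla L\|\le\|Z\|+C\rho+\varepsilon=O_p(\rho)$. Since $\hat\Psi^\circ\in\Theta$, inequality (3) and the maximality of $\hat\Psi$ give

$$
\tfrac13\lambda\sqrt b\,\|\hat\Psi-\hat\Psi^\circ\|\le J(\hat\Psi)-J(\hat\Psi^\circ)\le L(\hat\Psi)-L(\hat\Psi^\circ)\le O_p(\rho)\,\|\hat\Psi-\hat\Psi^\circ\|.
$$

By (5), this forces $\hat\Psi=\hat\Psi^\circ$, which is assertion 2.

**Second comparison.** Define $\Psi^*$ by $\Psi^*_N=0$ and $\Psi^*_S=\Psi^0_S+\mathcal I_S^{-1}Z_S$. Then $\|\Psi^*-\Psi^0\|\le\|Z\|/c=O_p(r)$, so $\Psi^*\in\Theta^\circ$. The vector $v=\hat\Psi-\Psi^*$ vanishes on $N$, while $Z-\mathcal I(\Psi^*-\Psi^0)$ vanishes on $S$, so the two are orthogonal. The maximality of $\hat\Psi$ and (2) therefore give

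$$
-\omega\le J(\hat\Psi)-J(\Psi^*)\le L(\hat\Psi)-L(\Psi^*)=\int_0^1v'\nabla L(\Psi^*+uv)\,du\le-\tfrac c2\|v\|^2+\varepsilon\|v\|.
$$

Solving this quadratic inequality and using (5),

$$
\|\hat\Psi-\Psi^*\|\le2\varepsilon/c+\sqrt{2\omega/c}=o_p(t).\tag{6}
$$

As $t\le r$, it follows that $\|\hat\Psi-\Psi^0\|=O_p(r)$, which is assertion 1. As $r=o(\rho)$, the point $\hat\Psi$ is interior to $\Theta$ with probability tending to one, and is then a local maximizer of $L-J$ in the full parameter space.

**The normal limit.** Under (A′) and (C′) we have $t=n^{-1/2}$, so (6) gives

$$
\sqrt n\,\Gamma_n\mathcal I_S^{1/2}(\hat\Psi_S-\Psi_S^0)=\sum_{i=1}^nY_i+o_p(1),\qquad Y_i=n^{-1/2}\Gamma_n\mathcal I_S^{-1/2}s_{i,S}.
$$

For nonrandom $\Gamma_n$, the $Y_i$ are independent and centered, with

$$
\sum_i\operatorname{Cov}(Y_i)=\Gamma_n\Gamma_n'\to G,\qquad\sum_iE\|Y_i\|^4=O(n^{-1}E\|s_1\|^4)=O(p^2/n)\to0.
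$$

These are the hypotheses of Lyapunov's central limit theorem, so $\sum_iY_i\xrightarrow{d}N(0,G)$, which is assertion 3. If $\Gamma_n$ is random and independent of the sample, condition on it along subsequences on which $\Gamma_n\Gamma_n'\to G$ almost surely. ∎

Taking $J=0$ and $N=\varnothing$, the second comparison uses only Lemma 1 and (C). It then yields the unpenalized estimate $\tilde\Psi$ of Section 2.
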